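\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\mat}{\mathrm{mat}}
\newcommand{\vect}{\mathrm{vec}}
\newcommand{\rd}{\,\mathrm d}

\begin{document}

\title{Lossless Spectral Potentials for Online Matrix Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Warmuth asked when an online algorithm keeps its loss bound in passing from vectors to matrices. This paper gives an exact criterion for potential-based algorithms. A convex scalar potential lifts without loss at every step size if and only if its second derivative is convex, which in particular proves a conjecture of Gong, Li, Wang and Zhang. For rank-one losses the criterion extends to all continuous symmetric potentials. We then go beyond exponential weights and show that, for every integer loss budget, learning an $n\times n$ density matrix is no harder than learning with $9n$ classical experts. We also determine the second-order term of the long-horizon minimax regret and prove a matrix Chernoff inequality with the exact binomial tail.
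\end{abstract}

\section{Background}
\label{sec:bg}

Many online problems, such as subspace tracking and the prediction of quantum measurements, have a matrix as their parameter. The learner must then find the eigenvectors of a good parameter as well as its eigenvalues. In this paper we ask how much the eigenvectors cost.

The basic model is the following \emph{matrix game}. In round $t$ the learner chooses an $n\times n$ density matrix $W_t$, that is, $W_t\succeq0$ with $\tr W_t=1$. The adversary chooses a Hermitian matrix $0\preceq X_t\preceq I$, and the learner pays $\langle W_t,X_t\rangle=\tr(W_tX_t)$. With $S_t=X_1+\dots+X_t$, the regret after $T$ rounds is
\[
\sum_{t=1}^T\langle W_t,X_t\rangle-\lmin(S_T).
\]
If all matrices must be diagonal, we get the \emph{vector game} with $n$ experts. Denote the two minimax regrets by $R_\mat(n,T)$ and $R_\vect(n,T)$. The horizon can be replaced by an integer \emph{loss budget} $L\ge0$, meaning that round $t$ is played only if $\lmin(S_{t-1})\le L$. Denote by $B_\mat(n,L)$ and $B_\vect(n,L)$ the least total loss that the learner can then guarantee. In both cases the matrix value is at least the vector value, since the diagonal of a matrix strategy is a vector strategy.

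The standard matrix algorithm is exponential weights, $W_t\propto\exp(-\eta S_{t-1})$ \citep{TRW,WK}. By the Golden--Thompson inequality it has the same bounds as its vector version, for instance regret $\sqrt{(T/2)\ln n}$. \citet{Warmuth} called this a \emph{free matrix lunch} and posed the open problem of when it occurs. \citet{KKW} found further instances under the entropic loss.

Exponential weights is not minimax optimal, however. The sharpest vector bounds come from binomial weights and random playouts \citep{CFHW,AWY}, to which Golden--Thompson does not apply. To lift a general convex potential $\phi$ one needs
\begin{equation}
\tr\phi(S+\eta X)\le\tr\big[(I-X)\phi(S)+X\phi(S+\eta I)\big],\qquad 0\preceq X\preceq I,
\label{jensen}
\end{equation}
where $\phi$ acts on eigenvalues and $\eta>0$ is the step size. For diagonal matrices this is just convexity. \citet{GLWZ} call it the one-sided Jensen trace inequality. They show that it fails for $|x|$ and holds when $\phi$ or $\phi''$ is the Laplace transform of a nonnegative function. They conjecture it for all even monomials and ask for a necessary and sufficient condition.

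This paper has two aims. The first is to characterize the potentials that lift without loss. The second is to compare the games themselves, with no loss in the leading constant or in additive terms. In particular, we prove
\begin{equation}
B_\vect(n,L)\le B_\mat(n,L)\le B_\vect(9n,L)\qquad\text{for all }n\text{ and }L.
\label{sandwich}
\end{equation}
Thus the eigenvectors cost at most $\log_29<3.2$ bits on top of the $\log_2n$ bits that identify an expert.

Section \ref{sec:lift} gives the characterization, first for rank-one losses and then for losses of any rank. Section \ref{sec:minimax} constructs the new algorithms, and Section \ref{sec:conc} concludes. Proofs are collected in the appendices. All results hold for both real symmetric and complex Hermitian matrices.

\section{Potentials That Lift without Loss}
\label{sec:lift}

A vector algorithm is lifted by running it on the eigenvalues of the current state and keeping the eigenvectors. Its analysis survives unchanged when the adversary's best reply is diagonal in the same basis. We show that this can be decided by a test on $2\times2$ matrices.

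\subsection{Symmetric potentials with rank-one losses}

\begin{definition}[Gap convexity]
A continuous, permutation-invariant function $f:\R^n\to\R$, $n\ge2$, is \emph{gap convex} if
\[
r\mapsto f(m+\sqrt r,\;m-\sqrt r,\;a_3,\dots,a_n)
\]
is convex on $[0,\infty)$ for all real $m,a_3,\dots,a_n$.
\end{definition}

\emph{Remarks.} (i) The function need not be convex or separable. (ii) The elementary symmetric polynomials are affine in $r$, so every convex function of them is gap convex.

\begin{proposition}
\label{rankone}
Let $f$ be continuous and permutation invariant, and let $\lambda(\cdot)$ denote the vector of eigenvalues. Then
\begin{equation}
f\big(\lambda(\diag(a)+\eta vv^*)\big)\le\sum_{i=1}^n|v_i|^2f(a+\eta e_i)
\label{dyad}
\end{equation}
holds for all $a\in\R^n$, all $\eta>0$ and all unit vectors $v$ if and only if $f$ is gap convex.
\end{proposition}
The proof is in Appendix \ref{app:rankone}.

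Inequality \eqref{dyad} says exactly that, for every diagonal $W$, the quantity
\[
\langle W,vv^*\rangle+f\big(\lambda(\diag(a)+\eta vv^*)\big)
\]
is maximized at a coordinate vector. One direction holds because the first term is linear in $|v_i|^2$. For the other, take $W_{ii}=-f(a+\eta e_i)$.

\subsection{Trace potentials with losses of any rank}

We now take $f(a)=\sum_i\phi(a_i)$ and drop the restriction on the rank. The result can also be stated in terms of minimax values. In the \emph{$\phi$-game} with diagonal initial state $A$, the learner chooses any Hermitian $W_t$, the adversary chooses $-\eta I\preceq G_t\preceq\eta I$, and the learner finally pays
\[
\sum_{t=1}^T\langle W_t,G_t\rangle+\tr\phi\Big(A-\sum_{t=1}^TG_t\Big).
\]
For $A=0$ this is the regret against comparators penalized by the convex conjugate of $\phi$, as in \citet{MA}.

\begin{theorem}
\label{main}
For a convex function $\phi:\R\to\R$, the following are equivalent.
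\begin{enumerate}
\item[(a)] Inequality \eqref{jensen} holds for all $n$, all $\eta>0$, all Hermitian $S$ and all $0\preceq X\preceq I$.
\item[(b)] For all $n,T,\eta$ and $A$, the $\phi$-game has the same value as its diagonal version.
\item[(c)] Statement (b) holds for $n=2$ and $T=1$.
\item[(d)] The function $\phi(a_1)+\phi(a_2)$ is gap convex.
\item[(e)] $\phi$ is twice continuously differentiable and $\phi''$ is convex.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:main}.

We call such potentials \emph{lossless}. They are closed under translations and nonnegative mixtures, so a lossless potential stays lossless under random playout. Table \ref{tab} gives examples, with $x_+=\max(x,0)$.

\begin{table}[ht]
\centering
\caption{\small Some convex potentials and the criterion of Theorem \ref{main}.}
\label{tab}
\small
\begin{tabular}{lccccc}
\hline
Potential & $e^x$ & $|x|^p$, $p\ge1$ & $x_+^p$, $p\ge1$ & $\exp(x_+^2)$ & $\ln(1+e^x)$\\
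\hline
Lossless & yes & iff $p=2$ or $p\ge3$ & iff $p\ge3$ & no & no\\
\hline
\end{tabular}
\end{table}

\begin{example}[\textbf{Even monomials}]
Apply \eqref{jensen} at $S-I$ with $\eta=2$ and $X=(I-G)/2$. For every integer $k\ge1$ and all $-I\preceq G\preceq I$, we obtain
\[
\tr(S-G)^{2k}\le\tr\Big[\frac{I-G}2(S+I)^{2k}+\frac{I+G}2(S-I)^{2k}\Big].
\]
This is the conjecture of \citet{GLWZ}. For a positively homogeneous $\phi$ all step sizes are equivalent, so Table \ref{tab} also lists exactly the powers that satisfy their inequality. Their Laplace transform condition is a special case of (e).
\end{example}

\paragraph*{Some related works}
Functions with a convex second derivative are classical in comparison inequalities for Rademacher sums \citep{Eaton}. \citet{Pin94} used them to reduce sums in Hilbert space to scalar sums, which is close to our $2\times2$ case. \citet{Hein} showed that a nonnegative fourth derivative also governs the comparison of free and classical convolution. The estimate of the Hessian of a trace function by endpoint values of $\phi''$ appears in \citet{JN}. What we add is that this estimate makes a two-parameter trace function supermodular, which gives \eqref{jensen} for steps of any size. The proof of Proposition \ref{rankone} combines the linearity of characteristic polynomials under rank-one updates, as used by \citet{MSS}, with a rounding argument in the style of \citet{AS}.

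\section{Minimax Bounds for the Matrix Game}
\label{sec:minimax}

Unlike a mixture of exponentials, a lossless potential can vanish beyond a threshold. We use the cube and the fifth power of $(u-x)_+$. The resulting algorithms need one eigendecomposition and one scalar root search per round. Set
\[
c_k=k!\,(e/k)^k,\qquad\text{so that } c_3<4.47\text{ and }c_5<5.70.
\]
These constants, and the use of truncated powers to recover exact tails, come from the scalar theory of \citet{Pin98} and \citet{Bentkus}.

\subsection{Games with a loss budget}

Let $N_M$ be a Poisson variable with mean $M$. Define $M_*$ by $\Prob(N_{M_*}\le L)=1/(c_3n)$, and put
\begin{equation}
F(k)=\E(k+1-N_{M_*})_+,\qquad h=\frac3{\ln\{F(L+1)/F(L)\}}.
\label{tuning}
\end{equation}
The weight functions are
\begin{equation}
\psi(x)=h^{-3}(L+h-x)_+^3,\qquad\psi_M(x)=\E\,\psi(x+N_M).
\label{cubic}
\end{equation}
In round $t$ the learner plays
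\begin{equation}
W_t=\psi_{M_t}(S_{t-1}),\qquad\text{where }M_t\ge0\text{ solves }\tr\psi_{M_t}(S_{t-1})=1.
\label{algbudget}
\end{equation}

\begin{theorem}
\label{budget}
Let $\Gamma_1,\Gamma_2,\dots$ be independent Gamma variables with shape $L+1$ and unit scale. For all $n\ge1$ and integers $L\ge0$, strategy \eqref{algbudget} is well defined and satisfies
\[
\sum_t\langle W_t,X_t\rangle\le\E\max_{i\le9n}\Gamma_i\le B_\vect(9n,L).
\]
In particular, \eqref{sandwich} holds.
\end{theorem}
The proof is in Appendix \ref{app:budget}. The second inequality uses the random adversary of \citet{AWY}.

Consequently, every worst-case guarantee for $9n$ experts with budget $L$ is attainable for $n\times n$ density matrices, whatever algorithm it came from.

\subsection{Games with a fixed horizon}

Let $g$ be standard normal and define $z_n$ by $\Prob(g>z_n)=1/(c_5n)$. For a parameter $h>0$, put
\[
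\sigma_t=\tfrac12\sqrt{T-t},\qquad\phi_t(x)=\frac{\E(\sigma_tg-x)_+^5}{5h^4}.
\]
The learner plays
\begin{equation}
W_t=\phi_t(S_{t-1}+u_tI)-\phi_t\big(S_{t-1}+(u_t+1)I\big),
\label{alghorizon}
\end{equation}
with $u_t\in\R$ chosen so that $\tr W_t=1$.

\begin{theorem}
\label{horizon}
For all $n$ and $T$, there is an $h>0$ for which strategy \eqref{alghorizon} has regret at most $z_n\sqrt T/2$. Moreover,
\begin{equation}
\sup_{T}\frac{R_\mat(n,T)}{\sqrt T}\le\frac{z_n}2\le\liminf_{T\to\infty}\frac{R_\vect(6n,T)}{\sqrt T}.
\label{six}
\end{equation}
As $n\to\infty$, the supremum and the lower limit of $R_\mat(n,T)/\sqrt T$ in $T$ are both
\[
\tfrac12\sqrt{2\ln n-\ln\ln n+O(1)}.
\]
\end{theorem}
The proof, with the value of $h$, is in Appendix \ref{app:horizon}.

The exponential weights bound $\frac12\sqrt{2T\ln n}$ lacks the term $-\ln\ln n$. It gives a comparison like \eqref{six} only with order $n\sqrt{\ln n}$ experts. The next example shows that $6n$ cannot be replaced by $n$.

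\begin{example}[\textbf{Two dimensions}]
The traceless real symmetric $2\times2$ matrices form a Euclidean plane under the operator norm. Let $X_t=(I+Y_t)/2$, where $Y_t$ is a unit element of this plane orthogonal to $Y_1+\dots+Y_{t-1}$, with its sign chosen so that $\langle W_t,Y_t\rangle\ge0$. The learner pays at least $T/2$, while $\lmin(S_T)=(T-\sqrt T)/2$. Hence $R_\mat(2,T)\ge\sqrt T/2$, whereas $R_\vect(2,T)\sim\sqrt{T/(2\pi)}$ \citep{Cover}.
\end{example}

\subsection{Binomial tails and mistake bounds}

Our last result concerns random sums and the online learning of quantum states \citep{ACHKN}. In the binary form of the latter problem, the learner sees $0\preceq E_t\preceq I$, predicts a bit, and is told the true bit $y_t$. A density matrix $\rho$ has loss $|\tr(E_t\rho)-y_t|$.

\begin{proposition}
\label{binomial}
Let $L\ge0$ be an integer.
\begin{enumerate}
\item[(i)] Let $0<q<1$, and let $0\preceq X_t\preceq I$ be adapted random matrices with conditional means $\E_{t-1}X_t\succeq qI$. Then
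\[
\Prob\{\lmin(S_T)\le L\}\le c_3\,n\,\Prob\{\Bin(T,q)\le L\}.
\]
\item[(ii)] Suppose that some density matrix has total loss at most $L$ in the binary problem. If $c_3n\sum_{j\le L}\binom mj<2^m$, there is a deterministic learner that makes fewer than $m$ mistakes.
\end{enumerate}
\end{proposition}
The proof is in Appendix \ref{app:binomial}.

Part (i) replaces the exponential estimate in the matrix Chernoff inequality \citep{AW,Tropp} by the binomial tail itself. When the bound is below one it is optimal up to an absolute factor, because independent Bernoulli diagonal entries give probability at least $(1-e^{-1})\min\{1,n\Prob(\Bin(T,q)\le L)\}$. Part (ii) is the binomial weights bound of \citet{CFHW} with $c_3n$ in place of $n$.

\section{Conclusion}
\label{sec:conc}

Gap convexity decides whether there is an exact free matrix lunch, both for trace potentials with losses of any rank and for symmetric potentials with rank-one losses. The lossless potentials are rich enough to match the optimal vector guarantees, for every budget and for long horizons, after multiplying the number of experts by a constant. Some questions remain. Our necessity results use all step sizes, so they do not characterize the nonhomogeneous potentials that work at one fixed step size. We do not know whether gap convexity suffices for nonseparable potentials with losses of higher rank. We also do not claim that the constants $9$ and $6$ are optimal.

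\appendix

\section{Proof of Proposition \ref{rankone}}
\label{app:rankone}

\noindent\textit{Necessity.}
Fix $0\le r_0<r_1$ and $p\in[0,1]$. Put $d=(\sqrt{r_1}+\sqrt{r_0})/2$ and $\eta=\sqrt{r_1}-\sqrt{r_0}$, and take
\[
a_1=m-\eta/2+d,\qquad a_2=m-\eta/2-d,\qquad v=\sqrt p\,e_1+\sqrt{1-p}\,e_2.
\]
The leading $2\times2$ block of $\diag(a)+\eta vv^*$ has eigenvalues $m\pm\sqrt r$, where
\[
r=d^2+\eta^2/4+d\eta(2p-1)=pr_1+(1-p)r_0.
\]
So \eqref{dyad} is the convexity inequality between $r_0$ and $r_1$.

\medskip
\noindent\textit{Sufficiency.}
By continuity we may assume that the $a_i$ are distinct. Put $p_i=|v_i|^2$. The characteristic polynomial of $\diag(a)+\eta vv^*$ is
\[
\chi_p(z)=\prod_j(z-a_j)-\eta\sum_ip_i\prod_{j\ne i}(z-a_j).
\]
It therefore has real roots for every probability vector $p$. Let $\Phi(p)$ be the value of $f$ at these roots. We prove $\Phi(p)\le\sum_ip_i\Phi(e_i)$ by induction on the size $s$ of the support $J$ of $p$. The case $s=1$ is trivial.

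Let $s\ge2$. We can factor
\[
\chi_p(z)=\big\{(z-m)^2-r\big\}\,Q(z)\prod_{j\notin J}(z-a_j),
\]
where $r\ge0$ and $Q$ is monic and real-rooted of degree $s-2$. Lagrange interpolation gives a nonzero real vector $c$, supported on $J$, with
\[
Q(z)=\sum_{i\in J}c_i\prod_{j\in J\setminus\{i\}}(z-a_j).
\]
Comparing coefficients of $z^{s-1}$ shows that $\sum_ic_i=0$. Hence $p(\tau)=p+\tau c/\eta$ is a probability vector exactly for $\tau$ in a compact interval containing $0$ in its interior. At both endpoints its support is smaller than $J$. On this interval,
\[
\chi_{p(\tau)}(z)=\big\{(z-m)^2-(r+\tau)\big\}\,Q(z)\prod_{j\notin J}(z-a_j),
\]
and real-rootedness forces $r+\tau\ge0$. By gap convexity, $\Phi(p(\tau))-\sum_ip_i(\tau)\Phi(e_i)$ is convex in $\tau$. It is nonpositive at the endpoints by induction, and hence also at $\tau=0$. \qed

\section{Proof of Theorem \ref{main}}
\label{app:main}

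\noindent\textit{(e) implies (a).}
For $\alpha,\beta\in[0,\eta]$, define
\[
Z(\alpha,\beta)=S+\alpha X+\beta(I-X),\qquad u(\alpha,\beta)=\tr\phi(Z(\alpha,\beta)).
\]
All these matrices have spectrum in $K=[\lmin(S),\lambda_{\max}(S)+\eta]$. The Bernstein polynomials of $\phi''$ on $K$ are nonnegative and convex there, and converge uniformly to $\phi''$. Integrating them twice, we may assume that $\phi$ is a polynomial whose second derivative is nonnegative and convex on $K$.

We have $\partial_\alpha u=\tr[X\phi'(Z)]$. Fix $(\alpha,\beta)$ and write all matrices in an orthonormal eigenbasis of $Z$, with eigenvalues $\lambda_i$. The derivative of $\phi'(Z)$ in a direction $Y$ has entries $D_{ij}Y_{ij}$, where
\[
D_{ij}=\int_0^1\phi''\big(\tau\lambda_i+(1-\tau)\lambda_j\big)\rd\tau\le\frac{\phi''(\lambda_i)+\phi''(\lambda_j)}2.
\]
The formula can be checked on monomials, and the inequality is the convexity of $\phi''$. Taking $Y=I-X$ and using $\sum_j|X_{ij}|^2=(X^2)_{ii}$, we get
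\begin{align*}
\partial_\beta\partial_\alpha u&=\sum_i\phi''(\lambda_i)X_{ii}-\sum_{i,j}D_{ij}|X_{ij}|^2\\
&\ge\sum_i\phi''(\lambda_i)(X-X^2)_{ii}\ \ge\ 0.
\end{align*}
Thus $\partial_\alpha u$ is nondecreasing in $\beta$. Since $Z(\alpha,\alpha)=S+\alpha I$,
\begin{align*}
u(\eta,0)-u(0,0)&=\int_0^\eta(\partial_\alpha u)(\alpha,0)\rd\alpha\le\int_0^\eta(\partial_\alpha u)(\alpha,\alpha)\rd\alpha\\
&=\int_0^\eta\tr[X\phi'(S+\alpha I)]\rd\alpha=\tr\big[X\{\phi(S+\eta I)-\phi(S)\}\big].
\end{align*}
This is \eqref{jensen}.

\medskip
\noindent\textit{(a) implies (b).}
Let $\epsilon_1,\dots,\epsilon_T$ be independent fair signs and put $\phi_t(x)=\E\,\phi(x+\eta\sum_{j>t}\epsilon_j)$. The adversary $G_t=\epsilon_t\eta I$ shows that both games have value at least $\tr\phi_0(A)$. For the upper bound, let $A_t=A-\sum_{j\le t}G_j$ and play
\[
W_t=\frac{\phi_t(A_{t-1}+\eta I)-\phi_t(A_{t-1}-\eta I)}{2\eta}.
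\]
Each $\phi_t$ is an average of translates of $\phi$, so it satisfies \eqref{jensen}. Apply that inequality at $A_{t-1}-\eta I$, with step $2\eta$ and $X=(I-G_t/\eta)/2$. It gives
\[
\langle W_t,G_t\rangle+\tr\phi_t(A_t)\le\tr\phi_{t-1}(A_{t-1}),
\]
and summing over $t$ proves (b). For diagonal matrices this argument needs only convexity. Hence the diagonal value is $\tr\phi_0(A)$ for every convex $\phi$.

\medskip
\noindent\textit{(b) implies (c)} trivially.

\medskip
\noindent\textit{(c) implies (d).}
Fix $m$ and write $\Lambda(r)=\phi(m+\sqrt r)+\phi(m-\sqrt r)$. Take $A=\diag(m+d,m-d)$, and let $G_1=\pm\eta(e_1e_2^*+e_2e_1^*)$ with a fair sign. The expected payment is $\Lambda(d^2+\eta^2)$ whatever the learner does. By (c), it is at most the diagonal value:
\[
\Lambda(d^2+\eta^2)\le\tfrac12\Lambda\big((d+\eta)^2\big)+\tfrac12\Lambda\big((d-\eta)^2\big).
\]
Any two distinct nonnegative numbers have the form $(d\pm\eta)^2$. So the continuous function $\Lambda$ is midpoint convex, and hence convex.

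\medskip
\noindent\textit{(d) implies (e).}
The inequality $4\Lambda(\delta^2)\le3\Lambda(0)+\Lambda(4\delta^2)$ reads
\[
\phi(m+2\delta)-4\phi(m+\delta)+6\phi(m)-4\phi(m-\delta)+\phi(m-2\delta)\ge0.
\]
Integrate in $m$ against a nonnegative smooth function $\zeta$ with compact support, divide by $\delta^4$, and let $\delta\to0$. This gives $\int\phi\,\zeta^{(4)}\ge0$. Thus the distribution $\phi''$ has a nonnegative second derivative, so it is a finite convex function. In particular it is continuous, and $\phi\in C^2$. \qed

\section{Proof of Theorem \ref{budget}}
\label{app:budget}

We need two scalar lemmas. The first is the tail comparison of \citet{Pin98}, in the form we use.

\begin{lemma}
\label{tail}
Let $\nu$ be a measure on $\R$ with finite distribution function $F(x)=\nu((-\infty,x])$. Suppose that $F(x)\le F(x_0)e^{\theta(x-x_0)}$ for all $x$, where $\theta>0$. Then, for an integer $k\ge1$ and $h=k/\theta$,
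\[
\int(x_0+h-x)_+^k\,\nu(\mathrm dx)\le c_kh^kF(x_0).
\]
\end{lemma}
\begin{proof}
The left side equals $\int_0^\infty ky^{k-1}F(x_0+h-y)\rd y$, which is at most $F(x_0)e^{\theta h}k!/\theta^k$.
\end{proof}

Suppose that $\nu$ is supported on the nonnegative integers, the sequence $F(0),F(1),\dots$ is positive and log-concave, and $F(L+1)>F(L)$. Then the hypothesis holds with $x_0=L$ and $\theta=\ln\{F(L+1)/F(L)\}$. Indeed, it holds at the integers by log-concavity, and $F(x)=F(\lfloor x\rfloor)$. We will use the standard facts that Poisson and binomial probabilities are log-concave, and that partial sums preserve log-concavity.

\begin{lemma}
\label{maxima}
Let $Y,Y_1,\dots,Y_N$ be independent with a common log-concave density. Let $K>1$ and $\Prob(Y>y)=1/K$. If $N\ge K$, then $\E\max_iY_i\ge y$. If $N\ge2K$, then $\E\max_iY_i\ge\E[Y\mid Y>y]$.
\end{lemma}
\begin{proof}
The function $\ln\Prob(Y\le\cdot)$ is concave and strictly increasing on the interior of the support. Its inverse $Q$ on $(-\infty,0)$ is therefore convex and increasing. The maximum has the law of $Q(-\mathcal E/N)$, where $\mathcal E$ is standard exponential. For $N\ge K$, Jensen's inequality gives
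\[
\E\,Q(-\mathcal E/N)\ge Q(-1/K)\ge Q(\ln(1-1/K))=y.
\]
Next, $\mathcal E$ has the law of $UV$, where $U$ is uniform on $(0,1)$ and $V$ is an independent Gamma variable with shape $2$ and mean $2$. For $N\ge2K$, Jensen's inequality given $U$ yields
\[
\E\,Q(-UV/N)\ge\E\,Q(-U/K)\ge\E\,Q(\ln(1-U/K))=\E[Y\mid Y>y].\qedhere
\]
\end{proof}

\noindent\textit{The strategy.}
Whenever round $t$ is played, $\tr\psi_0(S_{t-1})\ge\psi(L)=1$. The function $M\mapsto\tr\psi_M(S_{t-1})$ is continuous, nonincreasing and tends to zero. Hence $M_t$ exists and $W_t$ is a density matrix. Define
\[
\phi_M(x)=\sum_{j\ge0}\psi_M(x+j),\qquad V(S)=\inf_{M\ge0}\{M+\tr\phi_M(S)\}\ge0.
\]
The function $\phi_M$ is a locally finite nonnegative combination of translates of $\psi$, so it is lossless. The Poisson identity $\partial_M\E f(N_M)=\E[f(N_M+1)-f(N_M)]$ gives
\[
-\partial_M\phi_M(x)=\phi_M(x)-\phi_M(x+1)=\psi_M(x).
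\]
Thus $M+\tr\phi_M(S_{t-1})$ has the nondecreasing derivative $1-\tr\psi_M(S_{t-1})$, and $M_t$ minimizes it. Theorem \ref{main} with $\eta=1$ now gives
\begin{align*}
V(S_t)&\le M_t+\tr\phi_{M_t}(S_{t-1}+X_t)\\
&\le M_t+\tr\phi_{M_t}(S_{t-1})-\tr[X_t\psi_{M_t}(S_{t-1})]=V(S_{t-1})-\langle W_t,X_t\rangle.
\end{align*}
The total loss is therefore at most $V(0)\le M_*+n\phi_{M_*}(0)$.

\medskip
\noindent\textit{The initial potential.}
We have $\phi_{M_*}(0)=\sum_{k\ge0}\psi(k)\Prob(N_{M_*}\le k)$. Let $\nu$ have mass $\Prob(N_{M_*}\le k)$ at each integer $k\ge0$. Its distribution function at the integers is the sequence $F$ in \eqref{tuning}, which is log-concave and strictly increasing. Lemma \ref{tail} gives $\phi_{M_*}(0)\le c_3F(L)$.

Let $\Gamma$ be the time of arrival number $L+1$ in a unit-rate Poisson process. Then $\Prob(\Gamma>M_*)=1/(c_3n)$, and the memoryless property gives $F(L)=\E(\Gamma-M_*)_+$. So the total loss is at most
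\[
M_*+c_3n\,\E(\Gamma-M_*)_+=\E[\Gamma\mid\Gamma>M_*].
\]
The Gamma density is log-concave and $9n\ge2c_3n$. By Lemma \ref{maxima}, this bound is at most $\E\max_{i\le9n}\Gamma_i$.

\medskip
\noindent\textit{The vector game.}
Attach independent unit-rate Poisson processes to $N$ experts. In round $t$, give loss one to the owner of the $t$-th arrival and zero to the others. Let $\tau$ be the number of rounds played. The owners are independent and uniform, so every learner has expected total loss $\E\tau/N$. Arrival $\tau$ occurs at time $\max_{i\le N}\Gamma_i$, where $\Gamma_i$ is the time of arrival $L+1$ of expert $i$. The interarrival times have mean $1/N$ and are independent of the owners. Hence $\E\max_{i\le N}\Gamma_i=\E\tau/N\le B_\vect(N,L)$. Take $N=9n$. \qed

\section{Proof of Theorem \ref{horizon}}
\label{app:horizon}

We use the one-step case of the normal domination theorem of \citet{Pin06}.

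\begin{lemma}[\citealp{Pin06}]
\label{normal}
If $\xi$ has mean zero and takes values in an interval of length one, then $\E(\xi-y)_+^5\le\E(g/2-y)_+^5$ for all real $y$.
\end{lemma}

Applied to a centered Bernoulli variable, it shows that for all $q\in[0,1]$,
\begin{equation}
(1-q)\phi_t(x-q)+q\,\phi_t(x+1-q)\le\phi_{t-1}(x).
\label{heat}
\end{equation}

\noindent\textit{One round.}
Each $\phi_t$ is nonnegative, nonincreasing and lossless. The difference $\phi_t(x)-\phi_t(x+1)$ is continuous, tends to infinity as $x\to-\infty$, and tends to zero as $x\to\infty$. Hence $u_t$ exists and $W_t$ is a density matrix. Define
\[
V_t(S)=\inf_{u\in\R}\{u+\tr\phi_t(S+uI)\},\qquad H(u)=u+\tr\phi_t(S_{t-1}+uI).
\]
Theorem \ref{main}, applied at $S_{t-1}+u_tI$, gives
\[
\langle W_t,X_t\rangle+V_t(S_t)\le H(u_t).
\]
The function $H$ is convex and differentiable, and $\tr W_t=1$ means that $H(u_t)=H(u_t+1)$. So $H'(u_t)\le0\le H'(u_t+1)$, and we can choose $q\in[0,1]$ with $(1-q)H'(u_t)+qH'(u_t+1)=0$. Then $u_t$ minimizes $(1-q)H(u)+qH(u+1)$, with minimum $H(u_t)$. For every real $v$, inequality \eqref{heat} gives
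\[
H(u_t)\le(1-q)H(v-q)+qH(v+1-q)\le v+\tr\phi_{t-1}(S_{t-1}+vI).
\]
Hence $\langle W_t,X_t\rangle+V_t(S_t)\le V_{t-1}(S_{t-1})$.

\medskip
\noindent\textit{The regret.}
The tangent line at $y=h$ shows that $y\le y_+^5/(5h^4)+4h/5$ for all $y$. It follows that $V_T(S)\ge-\lmin(S)-4h/5$, so the regret is at most $V_0(0)+4h/5$.

Let $b=\sigma_0z_n$, and let $F$ be the distribution function of $-\sigma_0g$. It is log-concave, so Lemma \ref{tail} applies at $x_0=-b$ with $\theta=F'(-b)/F(-b)$. Choose $h=5/\theta$. Then
\[
\E(\sigma_0g-b+h)_+^5\le c_5h^5F(-b)=h^5/n.
\]
Taking $u=b-h$ gives $V_0(0)\le b-h+h/5$. The regret is therefore at most $b=z_n\sqrt T/2$.

\medskip
\noindent\textit{The comparison.}
Give $N$ experts independent fair losses in $\{0,1\}$. By the central limit theorem, and uniform integrability from bounded second moments,
\[
\liminf_{T\to\infty}R_\vect(N,T)/\sqrt T\ge\tfrac12\,\E\max_{i\le N}g_i,
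\]
where the $g_i$ are independent standard normal variables. For $N=6n\ge c_5n$, Lemma \ref{maxima} gives $\E\max_ig_i\ge z_n$. This proves \eqref{six}. For $N=n\ge2$, the same lemma bounds $\E\max_ig_i$ below by the upper $1/n$ quantile of $g$. By Mills' ratio, the square of this quantile and $z_n^2$ are both $2\ln n-\ln\ln n+O(1)$. Since $R_\mat\ge R_\vect$, the last assertion follows. \qed

\section{Proof of Proposition \ref{binomial}}
\label{app:binomial}

(i) The claim is trivial if $L\ge T$. Otherwise, Lemma \ref{tail} applied to the binomial law gives an $h>0$ for which the function $\psi$ in \eqref{cubic} satisfies
\[
\E\,\psi(\Bin(T,q))\le c_3\Prob\{\Bin(T,q)\le L\}.
\]
Put $\phi_t(x)=\E\,\psi(x+\Bin(T-t,q))$. This function is lossless and nonincreasing, so $\phi_t(S)-\phi_t(S+I)\succeq0$. For fixed $S$ and any random $0\preceq X\preceq I$ with $\E X\succeq qI$, Theorem \ref{main} gives
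\begin{equation}
\E\tr\phi_t(S+X)\le(1-q)\tr\phi_t(S)+q\tr\phi_t(S+I)=\tr\phi_{t-1}(S).
\label{super}
\end{equation}
Hence $\E\tr\psi(S_T)\le n\phi_0(0)$. Since $\tr\psi(S_T)\ge1$ whenever $\lmin(S_T)\le L$, Markov's inequality proves (i).

(ii) The hypothesis forces $m>L$. Use the same potentials with $T=m$ and $q=1/2$. The loss of $\rho$ in round $t$ is $\tr(\rho X)$, where $X=E_t$ if $y_t=0$ and $X=I-E_t$ if $y_t=1$. Suppose that $j<m$ mistakes have been made, and let $S$ be the sum of the loss matrices of those rounds. The two possible values of $X$ average to $I/2$. By \eqref{super}, at least one label therefore has $\tr\phi_{j+1}(S+X)\le\tr\phi_j(S)$. The learner predicts the opposite label, so a mistake never increases the potential. After $m$ mistakes we would still have $\lmin(S)\le L$, and hence
\[
1\le\tr\psi(S)\le n\phi_0(0)\le c_3n\,2^{-m}\sum_{j\le L}\binom mj<1,
\]
a contradiction. \qed

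\begin{thebibliography}{99}
\small

\bibitem[Aaronson et~al.(2018)]{ACHKN}
Aaronson, S., Chen, X., Hazan, E., Kale, S., and Nayak, A. (2018). Online learning of quantum states. \emph{NeurIPS}.

\bibitem[Abernethy et~al.(2008)]{AWY}
Abernethy, J., Warmuth, M.~K., and Yellin, J. (2008). When random play is optimal against an adversary. \emph{COLT}.

\bibitem[Ageev and Sviridenko(2004)]{AS}
Ageev, A., and Sviridenko, M. (2004). Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.}, 8.

\bibitem[Ahlswede and Winter(2002)]{AW}
Ahlswede, R., and Winter, A. (2002). Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory}, 48.

\bibitem[Bentkus(2004)]{Bentkus}
Bentkus, V. (2004). On Hoeffding's inequalities. \emph{Ann. Probab.}, 32.

\bibitem[Cesa-Bianchi et~al.(1996)]{CFHW}
Cesa-Bianchi, N., Freund, Y., Helmbold, D.~P., and Warmuth, M.~K. (1996). On-line prediction and conversion strategies. \emph{Machine Learning}, 25.

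\bibitem[Cover(1965)]{Cover}
Cover, T.~M. (1965). Behavior of sequential predictors of binary sequences. \emph{Trans. Fourth Prague Conference on Information Theory}.

\bibitem[Eaton(1974)]{Eaton}
Eaton, M.~L. (1974). A probability inequality for linear combinations of bounded random variables. \emph{Ann. Statist.}, 2.

\bibitem[Gong et~al.(2025)]{GLWZ}
Gong, W., Li, T., Wang, X., and Zhang, Z. (2025). Instance-optimal matrix multiplicative weight update and its quantum applications. arXiv:2509.08911.

\bibitem[Hein\"avaara(2026)]{Hein}
Hein\"avaara, O. (2026). Convolution comparison measures. Preprint.

\bibitem[Juditsky and Nemirovski(2008)]{JN}
Juditsky, A., and Nemirovski, A. (2008). Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813.

\bibitem[Koolen et~al.(2011)]{KKW}
Koolen, W.~M., Kot{\l}owski, W., and Warmuth, M.~K. (2011). Learning eigenvectors for free. \emph{NIPS}, 945--953.

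\bibitem[Marcus et~al.(2015)]{MSS}
Marcus, A., Spielman, D., and Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 182.

\bibitem[McMahan and Abernethy(2013)]{MA}
McMahan, H.~B., and Abernethy, J. (2013). Minimax optimal algorithms for unconstrained linear optimization. \emph{NIPS}.

\bibitem[Pinelis(1994)]{Pin94}
Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. \emph{Ann. Statist.}, 22.

\bibitem[Pinelis(1998)]{Pin98}
Pinelis, I. (1998). Optimal tail comparison based on comparison of moments. In \emph{High Dimensional Probability}, Birkh\"auser.

\bibitem[Pinelis(2006)]{Pin06}
Pinelis, I. (2006). On normal domination of (super)martingales. \emph{Electron. J. Probab.}, 11.

\bibitem[Tropp(2012)]{Tropp}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12.

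\bibitem[Tsuda et~al.(2005)]{TRW}
Tsuda, K., R\"atsch, G., and Warmuth, M.~K. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{J. Mach. Learn. Res.}, 6.

\bibitem[Warmuth(2007)]{Warmuth}
Warmuth, M.~K. (2007). When is there a free matrix lunch? \emph{COLT}, 630--632.

\bibitem[Warmuth and Kuzmin(2006)]{WK}
Warmuth, M.~K., and Kuzmin, D. (2006). Online variance minimization. \emph{COLT}.

\end{thebibliography}

\end{document}
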